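# Locating the zero of the volatility function in (auto-)regressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $X_{i+1}=b(X_i)+\sigma(X_i)\varepsilon_i$ and its regression counterpart, when $\sigma$ vanishes like $|x-\theta|^\gamma$ at an unknown point $\theta$ and $b$ is an unknown $\alpha$-Hölder function. We determine the minimax rate for $\theta$, for all $\alpha,\gamma>0$. It is $1/n$ if and only if $\alpha\ge\gamma$. Otherwise it is $n^{-2\alpha/(\alpha+\gamma)}$ for $\alpha\le1$, and $(n^{\alpha+1}\ln^{\lfloor\alpha\rfloor-1}n)^{-1/(\gamma+1)}$ for $\alpha\ge1$. One penalized estimator attains these rates, with no loss for not knowing $\alpha$ and $\gamma$. It comes with a confidence interval whose level is guaranteed for every measurable mean. We also find the smallest volatility that can be distinguished from zero.

**Keywords.** Autoregression, Random design, Vanishing volatility, Adaptive estimation, Minimax rate, Divided differences.

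*Mathematics Subject Classification.* Primary 62G08, Secondary 62C20, 62M05.

## 1 Introduction

### 1.1 Presentation of the problem

We observe
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the errors are i.i.d. and the functions $b$ and $\sigma$ are unknown. In the regressive case the $X_i$ are i.i.d. In the autoregressive case $X_{i+1}=Y_i$.

Comte and Rozenholc (2002) estimate $b$ and $\sigma^2$ in both cases by model selection. They argue that the two functions are hard to separate unless the mean is the smoother one. Their simulations include a model, called M8, in which $b(x)=\sin(2\pi x+\pi/3)$ and $\sigma(x)$ is proportional to $\sqrt{|x|}$. It has one state from which the next value is exactly predictable. We ask how accurately such a state can be located, and how smooth the mean must be for this purpose.

We assume that, on $A=[0,1]$,
$$c_1|x-\theta|^\gamma\le\sigma(x)\le c_2|x-\theta|^\gamma\tag{1.2}$$
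for an unknown $\theta\in A$. When $b$ is $\alpha$-Hölder, we prove that the minimax rate for $\theta$ is
$$\delta_n=\begin{cases}n^{-1}&\text{if }\gamma\le\alpha,\\[2pt] n^{-2\alpha/(\alpha+\gamma)}&\text{if }\gamma>\alpha,\ \alpha\le1,\\[2pt] \big(n^{\alpha+1}\ln^{\lfloor\alpha\rfloor-1}n\big)^{-1/(\gamma+1)}&\text{if }\gamma>\alpha\ge1.\end{cases}\tag{1.3}$$
Here $\lfloor\alpha\rfloor$ is the largest integer not exceeding $\alpha$.

An informal computation explains (1.3). Predict $Y_i$ by polynomial interpolation from design points at distances $u_1/n,u_2/n,\dots$ from $X_i$. If $\alpha$ is an integer, the mean contributes at most a multiple of $n^{-\alpha}u_1\cdots u_\alpha$ to the prediction error. This product is typically of order one, but its minimum over $N$ random design points is of order $1/(N\ln^{\alpha-1}N)$. For general $\alpha$, put $k_\alpha=\lceil\alpha\rceil$, $p_\alpha=\max(1,\lfloor\alpha\rfloor)$ and
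$$t_p(N)=\frac1{N\ln^{p-1}(eN)},\qquad \tau_n(d)=n^{-\alpha}\,t_{p_\alpha}(nd)^{\alpha\wedge1},\qquad N\ge1,\ d\ge\frac1n.\tag{1.4}$$
On an interval of length $d$, a volatility much larger than $\tau_n(d)$ is thus revealed by a few exceptional clusters of design points. We shall see that the mean can hide a much smaller one from every procedure. The rate balances $\tau_n(d)$ and $d^\gamma$: the function $\tau_n$ is decreasing and, for large $n$,
$$\delta_n\ge1/n,\qquad \tau_n(\delta_n)\le C\delta_n^\gamma,\qquad \tau_n(\delta_n)\asymp\delta_n^\gamma\ \text{ if }\gamma>\alpha.\tag{1.5}$$

### 1.2 Some bibliographic remarks

The effect of the mean on the estimation of a $\beta$-Hölder variance function is well understood. Following Hall and Carroll (1989), Wang et al. (2008) found the minimax rate for an equispaced design, and Shen et al. (2020) found it for a random design. In both cases the mean has no effect on the rate once $\alpha\ge1/4$, whatever $\beta$. These results say little about a zero of $\sigma$. In M8, where $\sigma^2$ is Lipschitz, they give an accuracy $n^{-1/3}$ for $\sigma^2$, which cannot guarantee more than $n^{-1/3}$ for $\theta$.

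Interpolation residuals go back to Gasser et al. (1986). Close pairs of design points were used for variance estimation by Müller et al. (2003), Robins et al. (2008) and Shen et al. (2020), and as evidence of determinism by Kaplan (1994).

The closest works are Aronow and Lopatto (2026) and Dobriban et al. (2026), who refine the close-pair estimator of a constant variance when $\alpha>1$. For a covariate of dimension $q>4\alpha$, Aronow and Lopatto obtain the rate $n^{-2(\alpha+1)/(q+4)}$. They prove it optimal up to a factor $e^{-C\sqrt{\ln n}}$ when the design density is unknown and rough, and the error law may depend on the covariate. The exponent $\alpha+1$ in (1.3) also comes from correcting a close pair by its neighbours. In our problem it occurs in dimension one, and it is unavoidable even with a known uniform design and Gaussian errors. Our bounds match up to constants, and for $\alpha\ge2$ we reach them by using clusters with several nested scales.

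Rates of order $1/n$ are classical in singular parametric models (Ibragimov and Has'minskii, 1981). Envelopes such as (1.2) are used for the mode of a density by Arias-Castro et al. (2022). To our knowledge, the location of a zero of the volatility under an unknown mean has not been studied.

Section 2 gives the assumptions and the estimator. The results are stated in Section 3 and proved in Section 4.

## 2 The estimation procedure

### 2.1 The assumptions on the model

Let $\mathcal G_i$ be generated by $X_1,\dots,X_i,\varepsilon_1,\dots,\varepsilon_{i-1}$, with $\mathcal G_0$ trivial. We write $|B|$ for Lebesgue measure. The class $\mathcal H(\alpha,L)$ consists of the functions $f$ such that
$$|f^{(k_\alpha-1)}(x)-f^{(k_\alpha-1)}(y)|\le L|x-y|^{\alpha-k_\alpha+1}.$$

**A1** Each $\varepsilon_i$ is independent of $\mathcal G_i$, has mean 0 and variance 1, and has a density bounded by $f_\infty$.

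**A2** Inequality (1.2) holds on $A$, with $0<c_1<c_2$.

**A3** The restriction of $b$ to $A$ belongs to $\mathcal H(\alpha,L)$.

**A4** Let $U=A\cap[\theta-\rho,\theta+\rho]$, where $0<\rho\le1$. There are constants $h_0,h_1>0$ and events $G_i\in\mathcal G_i$ such that, for $0\le i<n$ and all Borel sets $B\subset U$,
$$h_0|B|\mathbf 1_{G_i}\le\mathbb P(X_{i+1}\in B\mid\mathcal G_i)\le h_1|B|,\qquad \mathbb P\Big(\sum_{i<n}\mathbf 1_{G_i}<h_0n\Big)\le\frac{h_1}n.$$

**Comments. 1.** In the regressive case, A4 holds if the design density is bounded above and away from zero on $U$.

**2.** Consider a stationary, geometrically $\beta$-mixing autoregression with locally bounded $b$ and $\sigma$. Then A4 holds under the following conditions:

- $b$ is continuous at $\theta$ and $b(\theta)\ne\theta$;
- $\sigma$ is bounded away from zero outside each neighbourhood of $\theta$;
- the error density $f_\varepsilon$ is positive and continuous, and $|u|f_\varepsilon(u)$ is bounded.

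Indeed, choose $\rho$ so that $|b(x)-\theta|\ge2\rho$ when $|x-\theta|\le\rho$. From such states, the transition density on $U$ is at most $\sup_u|u|f_\varepsilon(u)/\rho$. From the other states it is bounded because $\sigma$ is bounded below. Take $G_0=\emptyset$ and $G_i=\{X_i\in F\}$, where $F$ is a compact set of positive stationary probability that avoids $\theta$. The transition density from $F$ to $U$ is bounded below, and Chebyshev's inequality gives the last condition. In M8, $b(0)=\sqrt3/2\neq0$.

### 2.2 First step: interpolation residuals

Fix integers $1\le p\le k$ and a number $D\in[1,n]$. For $X_i\in A$, a *stencil* for $i$ is a list of indices $i_1,\dots,i_k<i$ such that $X_{i_j}\in A$ and the numbers $u_j=n|X_{i_j}-X_i|$ satisfy
$$u_1>0,\qquad 2u_j\le u_{j+1}\ \ (j<k),\qquad u_k\le1,\qquad u_1\cdots u_p\le t_p(n/D).\tag{2.6}$$
The threshold is chosen so that a uniform design has, on average, of the order of $D$ stencils.

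Given an interval $J\subset A$, let $i$ be the first index such that $X_i\in J$ and $i$ has a stencil. Take its first stencil in lexicographic order, and set
$$R_J=Y_i-\sum_{j=1}^k\lambda_jY_{i_j},\qquad \lambda_j=\prod_{j'\ne j}\frac{X_i-X_{i_{j'}}}{X_{i_j}-X_{i_{j'}}}.\tag{2.7}$$
If there is no such index, set $R_J=\infty$. Taking the first index ensures that the choice is made before $\varepsilon_i$ is drawn, also in the autoregression.

### 2.3 Second step: selection of a window

Fix integers $r,K\ge1$. The collection $\mathcal M_n$ consists of all $m=(k,p,D,\ell,I)$ such that:

- $1\le p\le k\le r$;
- $D$ and $1/\ell$ are powers of 2, with $1\le1/\ell\le D\le n$;
- $I$ is a union of $K+3$ consecutive cells of the regular partition of $A$ with step $\ell$.

Using the residuals associated with $(k,p,D)$, define
$$Q(m)=D^2\max_{J\text{ cell of }I}|R_J|^K.\tag{2.8}$$
Thus $\ln Q(m)$ is the contrast $K\ln\max_J|R_J|$ penalized by $2\ln D$. Let $\hat m$ minimize $Q$, and put $\hat Q=Q(\hat m)$. The estimator $\hat\theta$ is the midpoint of the selected window $I$.

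## 3 The theoretical results

We write $\nu=\gamma K-2$. The positive constants $c,C,n_0$ depend only on $r$, $K$ and the constants in the assumptions. They may change from line to line.

### 3.1 Estimation of the zero

**Theorem 3.1** *Assume A1–A4, with $\alpha\le r$ and $\gamma>2/K$. Then, for $n\ge n_0$ and all $x\ge1$,*
$$\mathbb P\big(|\hat\theta-\theta|>x\delta_n\big)\le Cx^{-c}.$$

The next result needs no assumption on the mean or on the design for its coverage statement.

**Proposition 3.1** *Assume A1 and A2, with $\gamma>2/K$. For $0<\eta<1$, put*
$$a=\Big(\frac{2f_\infty(K+4)^\gamma}{c_1}\Big)^K,\qquad \hat\delta=\Big(\frac{2ar^2\log_2n}{\eta}\,\hat Q\Big)^{1/\nu}.$$
*Then $\mathbb P(|\hat\theta-\theta|\le\hat\delta)\ge1-\eta$ for every measurable $b$. Under the assumptions of Theorem 3.1, $\hat\delta=O_{\mathbb P}\big(\delta_n(\ln n)^{1/\nu}\big)$.*

**Comments. 1.** The estimator uses only $r$ and $K$. It pays no logarithmic price for adaptation, in contrast with the estimation of a function at a point (Lepski, 1990).

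**2.** The confidence interval uses $\gamma$, $c_1$ and $f_\infty$. Its length adapts to $\alpha$, up to a power of $\ln n$ that is arbitrarily small for large $K$. Such adaptation is impossible for the value of a density at a point (Low, 1997).

### 3.2 Optimality

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3.2** *Fix $\alpha,\gamma,L>0$ and $0<c_1<c_2$, and let the errors be standard normal. Consider either the regression with uniform design on $A$, or the autoregression started at $X_1=3$. For $n\ge n_0$,*
$$\inf_{\check\theta}\ \sup_{b,\sigma}\ \mathbb P\big(|\check\theta-\theta|\ge c\,\delta_n\big)\ge\frac13.\tag{3.9}$$
*The infimum is over all estimators. The supremum is over the pairs satisfying A2, A3 and A4 with $(\rho,h_0,h_1)=(1,\varphi(3),1)$.*

Thus (1.3) is the minimax rate in both models. Two further bounds clarify the roles of the design and of the shape of $\sigma$.

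**Proposition 3.2** *Consider the Gaussian regression with $\alpha<\gamma$.*

*(i) If $X_i=i/n$, then (3.9) holds over A2 and A3, with $\delta_n$ replaced by $n^{-\alpha/\gamma}(\ln n)^{-1/(2\gamma)}$.*

*(ii) Suppose that the design is uniform, that $\gamma\le1/2$, and that $\sigma(x)=c_1|x-\theta|^\gamma$ with $c_1$ and $\gamma$ known. Then (3.9) holds with $\delta_n$ replaced by $\delta_n(\ln n)^{-1/(2\alpha+2\gamma)}$.*

**Comments. 1.** The rate $1/n$ requires $\alpha\ge\gamma$, so no fixed smoothness of the mean suffices for all zeros. For this problem, the intuition of Comte and Rozenholc recalled in Section 1.1 takes an exact form.

**2.** By (i), a random design beats the equispaced one by a power of $n$ for every $\alpha<\gamma$. For the estimation of $\sigma^2$ itself, this happens only when $\alpha<1/4$.

**3.** By (ii), the zero in M8 can be located at rate $1/n$ if and only if $\alpha\ge1/2$, even when $\sigma$ is known up to $\theta$. We do not determine the rate for an exact power with $\gamma>\max(\alpha,1/2)$, where observations far from $\theta$ may help.

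### 3.3 Testing the nullity of the volatility

Here A2 is dropped. We test $H_0$: "$\sigma=0$ on $A$" against $H_1$: "$\sigma\ge s_n$ on $A$". The critical level is
$$\tau_n(1)\asymp n^{-2\alpha}\quad(\alpha\le1),\qquad \tau_n(1)\asymp n^{-\alpha-1}(\ln n)^{1-\lfloor\alpha\rfloor}\quad(\alpha\ge1).$$

**Theorem 3.3** *Assume A1, A3, and A4 with $U=A$. Reject $H_0$ when no function of $\mathcal H(\alpha,L)$ interpolates the observations with $X_i\in A$. This test has level zero, and its power tends uniformly to one if $s_n/\tau_n(1)\to\infty$.*

*If $s_n/\tau_n(1)\to0$, the infimum over all tests of the sum of the two maximal error probabilities tends to one. This holds already for the Gaussian regression with uniform design and constant $\sigma$.*

## 4 Proofs

### 4.1 Three lemmas on stencils

For $0<t\le1$, let $V_p(t)=t\ln^{p-1}(e/t)$. We use the elementary relations
$$\big|\{u\in[0,1]^p:u_1\cdots u_p\le t\}\big|=t\sum_{j=0}^{p-1}\frac{\ln^j(1/t)}{j!}\in[cV_p(t),V_p(t)],\tag{4.10}$$
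$$V_p(t_p(N))\asymp1/N,\qquad V_p(st)\le V_p(s)V_p(t),\qquad t_p(n/D)\le D^pt_p(n).\tag{4.11}$$

**Lemma 4.1** *Every stencil satisfies $|\lambda_j|\le2^{k-1}$. If $(k,p)=(k_\alpha,p_\alpha)$ and $f\in\mathcal H(\alpha,L)$, then*
$$\Big|f(X_i)-\sum_j\lambda_jf(X_{i_j})\Big|\le2L\,\tau_n(1/D).$$

*Proof.* Write $x=X_i$ and $x_j=X_{i_j}$. By (2.6), $|x_j-x_{j'}|\ge|x-x_{j'}|/2$ for $j\ne j'$. This bounds the weights.

In terms of divided differences, the interpolation error is
$$\big(f[x,x_1,\dots,x_{k-1}]-f[x_1,\dots,x_k]\big)\prod_{j<k}(x-x_j).$$
Each divided difference equals $f^{(k-1)}(\zeta)/(k-1)!$ for some $\zeta$ within $u_k/n$ of $x$. The error is therefore at most
$$2Ln^{-\alpha}u_1\cdots u_{k-1}u_k^{\alpha-k+1}\le2Ln^{-\alpha}(u_1\cdots u_p)^{\alpha\wedge1}.\qquad\square$$

**Lemma 4.2** *Assume A1. Let $J_1,\dots,J_s$ be disjoint intervals on which $\sigma\ge\sigma_*>0$. For all $v>0$,*
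$$\mathbb P\big(\max_j|R_{J_j}|\le v\big)\le(2f_\infty v/\sigma_*)^s.$$

*Proof.* Put $w=2f_\infty v/\sigma_*$. The event that $i$ is the index selected for $J_j$ belongs to $\mathcal G_i$. On this event, $R_{J_j}-\sigma(X_i)\varepsilon_i$ is $\mathcal G_i$-measurable.

Let $\xi_i=w^{-1}\mathbf 1\{|R_{J_j}|\le v\}$ if $i$ is selected for some $J_j$, and $\xi_i=1$ otherwise. Then $\mathbb E(\xi_i\mid\mathcal G_i)\le1$, so $\mathbb E\prod_i\xi_i\le1$ by successive conditioning. On the event in the statement, $s$ distinct indices are selected and the product equals $w^{-s}$. $\square$

**Lemma 4.3** *Assume A1 and A4. Let $J\subset A$ be an interval such that every point of $A$ within $1/n$ of $J$ lies in $U$. For $n\ge n_0$ and $z\ge1$:*

*(i) $\mathbb P(R_J=\infty)\le C/(D|J|)$;*

*(ii) the probability that $R_J$ is finite and involves an error larger than $z$ in absolute value is at most $CD|J|(z^{-2}+n^{-1})$.*

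*Proof.* Let $t=t_p(n/D)$. We first check that the set of $u$ satisfying (2.6) has volume of order $V_p(t)\asymp D/n$. The upper bound is (4.10). For the lower bound, take $u_j=4^{j-k}v_j$, where $0<v_1\le\dots\le v_p\le1$, $v_1\cdots v_p\le t$, and $v_j\in[1/2,1]$ for $j>p$. These $u$ satisfy (2.6), and they fill a volume at least $cV_p(t)$ by (4.10) and symmetry.

Each point of $J$ has an interval of length $1/n$ inside $U$ on at least one side. Hence the set $B\subset U^{k+1}$ of positions of a stencil and of its centre in $J$ satisfies
$$|B|\asymp D|J|\,n^{-k-1}.\tag{4.12}$$

(i) We extract an i.i.d. sample by the splitting device of Nummelin (1978). Let $g_i$ be the conditional density of $X_{i+1}$ on $U$ given $\mathcal G_i$. If $G_i$ occurs and $X_{i+1}\in U$, accept $X_{i+1}$ with probability $h_0/g_i(X_{i+1})$, using independent randomization. Given the past, acceptance has probability $h_0|U|\mathbf 1_{G_i}$, and an accepted value is uniform on $U$. The accepted values, continued by independent uniform variables, thus form an i.i.d. sequence. By A4 and Chebyshev's inequality for martingales, at least $n'=\lfloor h_0^2\rho n/2\rfloor$ values are accepted, outside an event of probability $C/n$.

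Let $S$ count the increasing $(k+1)$-tuples among the first $n'$ terms that fall in $B$, the last term being the centre. By (4.12), $\mathbb ES\ge cD|J|$. Disjoint tuples are independent. If two overlapping tuples fall in $B$, every point of the second lies within $3/n$ of the centre of the first. For a second tuple with $s$ new indices, there are at most $Cn^s$ choices, each with conditional probability at most $(C/n)^s$. Therefore $\operatorname{Var}S\le C\,\mathbb ES$, and $\mathbb P(S=0)\le C/(D|J|)$. Since $D|J|\le n$, this proves (i).

(ii) By successive conditioning, any $k+1$ distinct design points fall in $B$ with probability at most $h_1^{k+1}|B|$. Suppose that no two of their indices are consecutive. Each of their errors is then measurable with respect to the $\sigma$-field on which we condition the next point of the tuple. So requiring in addition that a given error exceed $z$ multiplies the bound by $\mathbb P(|\varepsilon_1|>z)\le z^{-2}$. There are at most $n^{k+1}$ tuples, and at most $Cn^k$ of them contain consecutive indices. We conclude by (4.12). $\square$

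### 4.2 Proof of Theorem 3.1 and Proposition 3.1

*Windows that reach far from $\theta$.* For $m\in\mathcal M_n$, let $\Delta(m)=\sup_{x\in I}|x-\theta|$, so that $|\hat\theta-\theta|\le\Delta(\hat m)$. At most three cells are at distance less than $\ell$ from $\theta$. If a cell of $I$ is at distance $y\ge\ell$, then $\Delta(m)\le y+(K+3)\ell\le(K+4)y$. Thus $\sigma\ge c_1(\Delta(m)/(K+4))^\gamma$ on at least $K$ cells of $I$. Lemma 4.2 gives
$$\mathbb P(Q(m)\le s)\le a\,s\,D^{-2}\Delta(m)^{-\nu-2},\qquad s>0.\tag{4.13}$$

Fix $(k,p,\ell)$. Then $\sum_DD^{-2}\le4\ell^2/3$. For the windows whose midpoints lie on a given side of $\theta$, the values of $\Delta$ are at least $2\ell$ and form a progression with step $\ell$. Summing (4.13) over the models with $\Delta(m)>\delta$, we obtain
$$\mathbb P\big(|\hat\theta-\theta|>\delta,\ \hat Q\le s\big)\le Cs\sum_{\ell\text{ dyadic}}\ell\,(\delta\vee\ell)^{-\nu-1}\le Cs\,\delta^{-\nu}.\tag{4.14}$$

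We can also apply (4.13) with $s=\Delta(m)^\nu/y$ and sum over all models. There are at most $r^2\log_2n$ triples $(k,p,\ell)$, and $\frac43\cdot2\sum_{j\ge2}j^{-2}\le2$. Hence
$$\mathbb P\big(\exists m:\ yQ(m)\le\Delta(m)^\nu\big)\le\frac{2ar^2\log_2n}{y}.$$
This proves the coverage statement of Proposition 3.1.

*A good window.* Let $z$ be a power of 2 with $1\le z\le\delta_n^{-1/2}$. Take $(k,p)=(k_\alpha,p_\alpha)$, the power of 2 such that $1/(2\delta_n)<D\le1/\delta_n$, the step $\ell=z/D$, and a window containing $\theta$. All design points involved lie within $(K+4)\ell\le Cz\delta_n$ of $\theta$, hence in $U$ for $n\ge n_0$.

We apply Lemma 4.3 to each cell, noting that $D\ell=z$ and $z^2\le n$. With probability at least $1-C/z$, all $K+3$ residuals are finite and involve only errors bounded by $z$. Lemma 4.1, A2 and (1.5) then give
$$|R_J|\le2L\tau_n(\delta_n)+Cz(z\delta_n)^\gamma\le Cz^{\gamma+1}\delta_n^\gamma.$$
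Consequently
$$\mathbb P\big(\hat Q>Cz^{(\gamma+1)K}\delta_n^\nu\big)\le C/z.\tag{4.15}$$
This completes the proof of Proposition 3.1.

Finally, (4.14) and (4.15) yield
$$\mathbb P(|\hat\theta-\theta|>x\delta_n)\le C/z+Cz^{(\gamma+1)K}x^{-\nu}.$$
The left side is zero for $x>1/\delta_n$. For $x\le1/\delta_n$, let $z$ be the largest power of 2 not exceeding $x^c$, where $c=\min\{1/2,\ \nu/((\gamma+1)K+1)\}$. This proves Theorem 3.1. $\square$

### 4.3 Hiding a small volatility in the mean

The lower bounds rest on the following result. We write TV for total variation distance. Throughout, $\chi$ is a fixed $C^\infty$ function, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$.

**Proposition 4.1** *Let $W_0$ be an interval of length $d\in[1/n,1]$, and let $W$ be the concentric interval of length $3d$. Let the errors be standard normal and independent of the design. Assume that, for every $s$, any $s$ distinct design points have a joint density at most 1 on $W^s$.*

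*Let $\tau=\kappa\tau_n(d)$, with $0<\kappa\le1$. Suppose that $\sigma_0(X_i)=\sigma_1(X_i)$ whenever $X_i\notin W_0$, and that $0\le\sigma_j\le\tau$ on $W$. If $\alpha<1$, suppose also that $|\sigma_j(x)-\sigma_j(y)|\le\tau(|x-y|/d)^\alpha$ on $W$.*

*Then there are two priors, on functions of $\mathcal H(\alpha,L)$ on $\mathbb R$ that vanish outside $W$, with the following property. If $P_j$ is the law of the data when the volatility is $\sigma_j$ and the mean is drawn independently from prior $j$, then*
$$\mathrm{TV}(P_0,P_1)\le C\kappa^{1/3}.$$

*Proof for $\alpha\ge1$.* We use the same prior twice, and absorb the change of volatility into a shift of its coefficients. Put $p=\lfloor\alpha\rfloor$ and $N=nd$, and fix $\beta\in(\alpha-p,1)$.

*Step 1: the prior.* For $l\ge0$, $q\in\mathbb Z$ and $0\le s\le p$, define
$$\psi_{l,q,s}(x)=n^{-\alpha}2^{-l(p+\beta)}v^s\chi(v),\qquad v=2^lnx-q.$$
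Keep only the pairs $(l,q)$ for which $\{x:|v|\le1\}\subset W$. Let
$$b=c_0\sum_{l,q,s}\xi_{l,q,s}\psi_{l,q,s},$$
where the $\xi_{l,q,s}$ are i.i.d. with density $\cos^2(\pi w/2)$ on $[-1,1]$. The supports at a given level have bounded overlap, so level $l$ has Hölder constant at most $Cc_02^{-l(p+\beta-\alpha)}$. These constants are summable. Thus $b\in\mathcal H(\alpha,L)$ for a small fixed $c_0$.

The square root of the density of $\xi_{l,q,s}$ has a derivative of $\mathbb L_2$ norm $\pi/2$. Squared Hellinger distances are subadditive over products, and TV is at most the Hellinger distance (Tsybakov, 2009, Section 2.4). Hence, for every finitely supported sequence $w$,
$$\mathrm{TV}\big(\mathcal L(\xi),\mathcal L(\xi+w)\big)\le\tfrac\pi2\|w\|_{\ell^2}.\tag{4.16}$$

*Step 2: a function that moves one observation.* Fix the design; its points in $W$ are almost surely distinct. For $X_i\in W_0$, let $x_1,x_2,\dots$ be the other design points, in order of distance from $X_i$. Put
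$$u_j=\min(1,n|x_j-X_i|),\qquad H_i=\big(u_1\cdots u_p\,u_{p+1}^\beta\big)^{-1}\ge1.$$
Choose $l$ with $u_{p+1}/4<2^{-l}\le u_{p+1}/2$, and let $q$ be the integer nearest to $2^lnX_i$. Define
$$g_i(x)=\chi(2^lnx-q)\prod_{j\le p,\ u_j<1}\frac{x-x_j}{X_i-x_j}.$$
The set $\{|v|\le1\}$ lies within $3u_{p+1}/(4n)$ of $X_i$, and so inside $W$. Therefore $g_i(X_i)=1$, and $g_i$ vanishes at every other design point.

As a function of $v$, factor $j$ is affine, with coefficients at most $Cu_{p+1}/u_j$. For an omitted factor, $u_{p+1}/u_j=1$. Hence $g_i$ is a combination of the $c_0\psi_{l,q,s}$, $0\le s\le p$, whose coefficient vector $w_i$ satisfies
$$\|w_i\|_{\ell^2}\le Cn^\alpha2^{l(p+\beta)}\prod_{j\le p}\frac{u_{p+1}}{u_j}\le Cn^\alpha H_i.\tag{4.17}$$

*Step 3: the size of the $H_i$.* Let $y\ge1$. If $H_i>y$, then for some $1\le s\le p+1$ there are $s$ other design points at rescaled distances $u_1,\dots,u_s<1$ from $X_i$ such that

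- $u_1\cdots u_s<1/y$, if $s\le p$;
- $u_1\cdots u_pu_{p+1}^\beta<1/y$, if $s=p+1$.

By (4.10), the first set of $u$ has volume at most $V_p(1/y)$. The second has volume at most $V_p(1/y)\int_0^1u^{-\beta}du$, and the integral is finite. Summing over indices and using the density bound gives
$$\mathbb E\,\#\{i:X_i\in W_0,\ H_i>y\}\le CNV_p(1/y).$$
For $0<t\le1$ we have $\min(1,t^2H_i^2)=t^2+2t^2\int_1^{1/t}y\mathbf 1\{H_i>y\}\,dy$. It follows that
$$\mathbb E\sum_{i:X_i\in W_0}\min(1,t^2H_i^2)\le CNV_p(t).\tag{4.18}$$

*Step 4: conclusion.* Put $e_i=(\sigma_1-\sigma_0)(X_i)\varepsilon_i$. Given the design and the errors, the responses produced by $(b,\sigma_1)$ are those produced by $(b+\sum_ie_ig_i,\sigma_0)$. By (4.16) and convexity of TV,
$$\mathrm{TV}(P_0,P_1)\le\mathbb E\min\Big(1,\frac\pi2\Big\|\sum_ie_iw_i\Big\|_{\ell^2}\Big).$$
Given the design, the $e_i$ are independent and centred. By (4.17), the conditional mean of the squared norm is at most $Ct^2\sum_iH_i^2$, where $t=n^\alpha\tau=\kappa t_p(N)$. Jensen's inequality, (4.18) and (4.11) give
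$$\mathrm{TV}(P_0,P_1)^2\le CNV_p(\kappa t_p(N))\le CV_p(\kappa)\le C\kappa^{2/3}.\qquad\square$$

For $\alpha<1$, we let the mean imitate a Gaussian noise. A Gaussian prior would cost a logarithmic factor in the Hölder constant. We use instead a moving maximum of Poisson points, a construction borrowed from extreme value theory (de Haan and Pickands, 1986).

**Lemma 4.4** *Let $0<\alpha<1$. There is a stationary process $Z$ on $\mathbb R$, with standard normal marginals, such that almost surely $|Z(x)-Z(y)|\le C|x-y|^\alpha$ for all $x,y$, with $C$ deterministic. Moreover, for all distinct $x_1,\dots,x_s$,*
$$\mathrm{TV}\big(\mathcal L(Z(x_1),\dots,Z(x_s)),\ \mathcal N(0,I_s)\big)\le C\sum_{i\ne j}(1+|x_i-x_j|)^{-2}.$$

*Proof.* Let $(y_j)$ be a unit-rate Poisson process on $\mathbb R$. Give its points i.i.d. marks $a_j\ge0$ with $\mathbb P(a_j>w)=(1+w)^{-3}$. Set
$$M(x)=\max_j\,(a_j-|x-y_j|).$$
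The number of terms exceeding $w$ is Poisson, with mean $(1+w)^{-2}$ for $w\ge0$ and $1-2w$ for $w<0$. So the maximum is attained, and $M(x)$ has a density at most $C(1+|w|)^{-3}$. The process $M$ is stationary and 1-Lipschitz.

Let $M'$ be an independent copy of $M$, and let $F$ be the distribution function of $M(x)-M'(x)$. Convolution gives $F'(w)\le C(1+|w|)^{-3}$. For $w\ge0$,
$$F(-w)=1-F(w)\ge\mathbb P(M(x)>w)\,\mathbb P(M'(x)\le0)\ge c(1+w)^{-2}.$$
Put $T=\Phi^{-1}\circ F$. The function $\varphi\circ\Phi^{-1}$ is concave, so $\varphi(\Phi^{-1}(u))\ge c\min(u,1-u)$. Therefore $0\le T'(w)\le C/(1+|w|)$, and
$$|T(w)-T(w')|\le C\ln(1+|w-w'|)\le C|w-w'|^\alpha.$$
Thus $Z=T(M-M')$ has the required marginals and regularity.

We now bound the dependence. If some Poisson point lies within $v/2$ of $x$, a point at distance $y\ge v$ can improve on it only if its mark exceeds $y/2$. So the probability that $M(x)$ is not attained in $(x-v,x+v)$ is at most
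$$e^{-v}+2\int_v^\infty(1+y/2)^{-3}dy\le C(1+v)^{-2}.$$
Let $v_i=\frac12\min_{j\ne i}|x_i-x_j|$. For each $i$, keep the marked process on $(x_i-v_i,x_i+v_i)$ and replace it elsewhere by a fresh independent copy. These intervals are disjoint, so the resulting maxima at the $x_i$ are independent, and they have the correct law. The $i$-th one equals $M(x_i)$ outside an event of probability $C(1+v_i)^{-2}$. Doing the same for $M'$ and summing over $i$ proves the lemma. $\square$

*Proof of Proposition 4.1 for $\alpha<1$.* Let $\omega$ be the trapezoidal function equal to 1 on $W_0$ and to 0 outside $W$. Define
$$b_j(x)=\omega(x)\,\sigma_{1-j}(x)\,Z(x/h),\qquad j=0,1.$$
Let $x_0$ be the centre of $W$, and let $E=\{|Z(x_0/h)|\le(d/h)^\alpha\}$. On $E$ we have $|Z(x/h)|\le C(d/h)^\alpha$ throughout $W$. Since $\omega\sigma_{1-j}$ is bounded by $\tau$ and has Hölder constant at most $C\tau d^{-\alpha}$, the Hölder constant of $b_j$ is then at most $C\tau h^{-\alpha}$. We choose $h$ to make this bound equal to $L$, which gives
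$$h=C\tau^{1/\alpha}=C\kappa^{1/\alpha}/(n^2d).$$
The priors are the laws of the $b_j$ given $E$. By Markov's inequality, $\mathbb P(E^c)\le Ch/d\le Cn^2dh$. Removing the conditioning changes each mixture by at most this amount.

Next, replace the values $Z(X_i/h)$, for $X_i\in W$, by independent standard normal variables. By Lemma 4.4 and the density bound, this also costs at most $Cn^2dh$. Given the design, the responses are now independent centred normal variables, with variances $(\sigma_j^2+\omega^2\sigma_{1-j}^2)(X_i)$. These do not depend on $j$, because $\omega(X_i)=1$ or $\sigma_0(X_i)=\sigma_1(X_i)$. Hence $\mathrm{TV}(P_0,P_1)\le C\kappa^{1/\alpha}\le C\kappa^{1/3}$. $\square$

### 4.4 Proof of Theorem 3.2

We use Le Cam's argument. Suppose that two mixtures, with zeros $\theta_0$ and $\theta_1$, are at TV distance at most $1/3$. Then, under one of them, any given estimator errs by at least $|\theta_1-\theta_0|/2$ with probability at least $1/3$.

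Take $\theta_0=1/2$, $c_*=\sqrt{c_1c_2}$, and $d=\kappa\delta_n$ with $\kappa$ small and fixed. On $A$, let $\sigma_j=c_*|\Psi_j|^\gamma$, where
$$\Psi_0(x)=x-\theta_0,\qquad \Psi_1(x)=x-\theta_0-\epsilon d\,\chi\big(2(x-\theta_0)/d\big).\tag{4.19}$$
For $\epsilon\le1/4$, the function $\Psi_1$ vanishes at $\theta_1=\theta_0+\epsilon d$, and $|\Psi_1'-1|\le C\epsilon$. Both volatilities therefore satisfy A2 for a small fixed $\epsilon$. They agree outside $W_0=[\theta_0-d/2,\theta_0+d/2]$.

*The regression.* If $\gamma\le\alpha$, take $b=0$. The two samples coincide unless some $X_i$ falls in $W_0$, which has probability at most $nd=\kappa$.

If $\gamma>\alpha$, then $d\ge1/n$ for large $n$. On $W$, we have $\sigma_j(x)=d^\gamma s_j((x-\theta_0)/d)$, where the $s_j$ are fixed functions, Hölder of order $\gamma\wedge1$. Proposition 4.1 applies with $\tau=Cd^\gamma$. By (1.5),
$$\tau/\tau_n(d)\le C\kappa^\gamma\delta_n^\gamma/\tau_n(\delta_n)\le C\kappa^\gamma.$$
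In both cases, the TV distance is at most $1/4$ for small $\kappa$.

*The autoregression.* Put $\sigma_j=1$ outside $A$. Take $b=3+g$, where $g=0$ if $\gamma\le\alpha$, and $g$ is drawn from the priors above otherwise. Since $g$ vanishes outside $W$, we have $|g|\le Cd^\alpha\le1$ for large $n$.

We check A4. As $b$ stays at distance at least 1 from $A$, the transition density on $A$ is at most $\sup_u|u|\varphi(u)\le1$. Let $G_0=\emptyset$ and $G_i=\{X_i\notin A\}$. On $G_i$, the transition density on $A$ is at least $\varphi(3)$. Finally, $\mathbb P(G_{i+1}\mid\mathcal G_i)\ge1/2$, so the last condition of A4 holds for large $n$.

If $\gamma\le\alpha$, the two chains coincide until they visit $W_0$, and we conclude as before.

If $\gamma>\alpha$, we reduce the problem to a regression. Let $(\varepsilon_i')$ and $(\varepsilon_i'')$ be independent standard normal sequences. Define $X_1'=3$ and
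$$X'_{i+1}=\begin{cases}3&\text{if }X_i'\in W,\\ 3+\sigma_0(X_i')\varepsilon_i''&\text{otherwise.}\end{cases}$$
This chain does not depend on $j$, $g$ or $(\varepsilon_i')$. It satisfies the density condition of Proposition 4.1, which therefore applies to the responses $Y_i'=g(X_i')+\sigma_j(X_i')\varepsilon_i'$.

Form a new path by replacing $X'_{i+1}$ with $3+Y_i'$ whenever $X_i'\in W$. This operation, together with the drawing of $X'_{n+1}$, does not involve the unknown parameters. So it cannot increase TV.

Now drive the true autoregression by $\varepsilon_i'$ when $X_i'\in W$, and by $\varepsilon_i''$ otherwise. These errors are i.i.d. standard normal. Since $(b,\sigma_j)=(3,1)$ outside $A$, an induction shows that the true chain equals the new path, unless $3+Y_i'\in A$ for some $i$ with $X_i'\in W$. That event has probability at most $n\,\mathbb P(Cd^\gamma|\varepsilon_1|\ge1)$, which tends to zero. The two autoregressive mixtures are thus at distance at most $1/4+o(1)$. $\square$

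### 4.5 Proof of Proposition 3.2

Let $(\zeta_q)$ be i.i.d. standard normal. The priors below belong to $\mathcal H(\alpha,L)$ with probability tending to one, so conditioning on this event changes TV by $o(1)$.

(i) Use (4.19) with $d^\gamma=\kappa n^{-\alpha}/\sqrt{\ln n}$, and set
$$b_j(x)=\sum_{i:X_i\in W_0}\sigma_{1-j}(X_i)\,\zeta_i\,\chi(nx-i).$$
The two laws of the responses are identical. The Hölder constants are at most $Cn^\alpha d^\gamma\max_{i\le n}|\zeta_i|$. For small $\kappa$, this is at most $L$ with probability tending to one.

(ii) Let $\theta_0=1/2$, $\theta_1=\theta_0+d$ and $\sigma_j=c_1|x-\theta_j|^\gamma$. Put $s_j=(\sigma_{1-j}^2-\sigma_j^2)_+^{1/2}$. Since $2\gamma\le1$, we have $s_j\le c_1d^\gamma$, and $s_j$ is $\gamma$-Hölder with constant $\sqrt2c_1$. Let $\psi(v)=\cos(\pi v/2)\mathbf 1\{|v|\le1\}$, so that $\sum_q\psi^2(v-q)=1$. Define
$$b_j(x)=s_j(x)\sum_q\zeta_q\psi(x/h-q),\qquad h=\frac\kappa{n^2d},\qquad d^{\alpha+\gamma}=\frac{\kappa'n^{-2\alpha}}{\sqrt{\ln n}}.$$
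For large $n$, $h\le d$. With probability tending to one, the Hölder constants are then at most $Cd^\gamma h^{-\alpha}\sqrt{\ln n}=C\kappa'\kappa^{-\alpha}$.

Given the design, the responses are centred and jointly normal, with variances $\max(\sigma_0^2,\sigma_1^2)(X_i)$ under both hypotheses. Their correlations are at most $e(X_i)e(X_{i'})\mathbf 1\{|X_i-X_{i'}|\le2h\}$, where
$$e^2(x)=1-\frac{\min(\sigma_0^2,\sigma_1^2)}{\max(\sigma_0^2,\sigma_1^2)}(x)\le\min\Big(1,\frac d{|x-\theta_0|}\Big).$$
Each correlation matrix $\Gamma$ thus satisfies $\mathbb E\|\Gamma-I\|_{HS}^2\le4n^2h\int e^4\le16\kappa$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

When $\|\Gamma-I\|_{HS}\le1/2$, the Kullback divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,I)$ is at most $\|\Gamma-I\|_{HS}^2/2$. By Pinsker's inequality, their TV distance is at most $2\|\Gamma-I\|_{HS}$, and this bound is trivial in the remaining case. The mixtures are therefore at distance at most $C\sqrt\kappa$. We choose $\kappa$ small, and then $\kappa'$ small. $\square$

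### 4.6 Proof of Theorem 3.3

Under $H_0$, the function $b$ interpolates the observations, so the level is zero.

Under $H_1$, consider $R_A$ with $(k,p)=(k_\alpha,p_\alpha)$ and a fixed $D$. If the test accepts, then either $R_A=\infty$, or $|R_A|\le2LD^p\tau_n(1)$ by Lemma 4.1 and (4.11). By Lemmas 4.3 and 4.2, the probability of acceptance is at most
$$\frac CD+\frac{4Lf_\infty D^p\,\tau_n(1)}{s_n}.$$
We let $n\to\infty$ and then $D\to\infty$.

For the converse, apply Proposition 4.1 with $W_0=A$, $\sigma_0\equiv0$, $\sigma_1\equiv s_n$ and $\kappa=s_n/\tau_n(1)$. No design point lies outside $W_0$, and the TV distance tends to zero. $\square$
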